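# A characterization of bounded-memory payoffs in finitely branching stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Fijalkow reduced finite parity games to simple stochastic games by letting each priority stop the play, with some probability, in favour of one player. We show that on infinite stochastic arenas such stopping rules, run by a finite automaton, describe all payoffs that can be played with bounded memory. We consider pure strategies and arbitrary bounded Borel payoffs over finitely many colours. Arenas are countable, finitely branching and turn-based, and may have uncoloured edges. Memory is bounded if a fixed number of states suffices for $\varepsilon$-optimal play, for every arena and every $\varepsilon>0$.

We characterize the bounded-memory payoffs, both for Markov decision processes and for games. In particular, an objective has bounded memory on Markov decision processes if and only if it is recognized by a deterministic co-Büchi automaton. It has bounded memory on games if and only if it is recognized by a deterministic weak automaton. A payoff is positional on games if and only if it is an affine function of the winning probability in the simple stochastic game given by a one-state stopping rule.

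**Keywords.** *Stochastic games, countable arenas, finite-memory strategies, $\omega$-regular objectives.*

## 1 Introduction

**Stopping gadgets.** In a stochastic game, Eve, Adam and chance move a pebble on a coloured graph, and Eve's payoff is a function of the sequence of colours. Simple stochastic games [8] are the case where she wants to reach a winning sink. The reduction of [5] brings a finite parity game to this form: each move stops the play with some probability, at a winning or a losing sink. Its proof starts from the existence of positional optimal strategies. We study the converse question. Given only that simple strategies suffice for a payoff, must the payoff come from a stopping gadget?

**Deterministic arenas.** On infinite arenas without chance, simple strategies for both players force a simple objective. Colcombet and Niwiński [7] showed that the prefix-independent objectives over finitely many colours that are positional for both players are the parity objectives. Bouyer, Randour and Vandenhove [2] showed that an objective is $\omega$-regular if both players can use a fixed finite memory that reads only colours. The assumption on both players is needed: energy objectives are positional for one player and are not $\omega$-regular [17].

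**Stochastic arenas.** On countable stochastic arenas, memory has been studied for particular objectives: reachability [18, 11], parity [12, 10], mean payoff and total payoff [14]. To our knowledge, the payoffs that admit positional or bounded-memory strategies on such arenas have not been characterized.

**Our results.** We give such characterizations, for pure $\varepsilon$-optimal strategies on countable, finitely branching, partially coloured arenas. The payoff is any bounded Borel function over finitely many colours. The memory may read the edges of the arena and may depend on the arena and on $\varepsilon$. Only its size is fixed.

The answers are given by *stopping automata*, which are finite automata with the gadget of [5] on their transitions. Section 2 defines the three kinds used below.

| Eve's strategies | Payoffs | Objectives |
|---|---|---|
| bounded memory, Markov decision processes | persistent stopping automata | deterministic co-Büchi |
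| bounded memory, games | weak stopping automata | deterministic weak |
| positional, games | simple stopping automata, up to an affine map | reach-avoid objectives and their complements |

These are Theorems 3, 5 and 6. The first line is the main one. It shows that in the presence of chance, bounded memory for one player, on one-player arenas, already implies $\omega$-regularity. For prefix-independent objectives on Markov decision processes we also determine the exact memory (Theorem 4).

The arenas must be allowed to be infinite, since parity and mean-payoff games are positional on finite ones. This is also the main difficulty. A finite-memory strategy on an infinite arena is not a finite automaton, so the automaton has to be extracted from the payoff.

## 2 Definitions

We fix a finite set $C$ of colours.

**Arenas.** An arena is a countable directed multigraph with an initial vertex, in which each vertex has a finite, non-zero number of outgoing edges. Each vertex belongs to Eve, belongs to Adam, or is random and carries a distribution on its outgoing edges. An edge has a colour or is uncoloured, and every infinite path has infinitely many coloured edges. A Markov decision process (MDP) is an arena in which Adam has no vertex.

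In constructions we label edges by finite words, which abbreviates a chain of vertices with one successor each. To *play* an infinite word is to enter an infinite chain that spells it.

**Payoffs and strategies.** A payoff is a Borel function $f:C^\omega\to[0,1]$. An objective is a Borel set, identified with its indicator function. The payoff is *prefix-independent* if $f(uy)=f(y)$ for all $u\in C^*$ and $y\in C^\omega$.

Strategies are pure: they map finite histories to edges. A strategy $\sigma$ of Eve *guarantees* $\inf_\tau \mathbb E^{\sigma,\tau}[f]$, where $\tau$ ranges over Adam's strategies. The *value* is the supremum of these guarantees, and $\sigma$ is *$\varepsilon$-optimal* if it guarantees at least the value minus $\varepsilon$.

**Memory.** A *$k$-state strategy* has $k$ memory states. It updates the state from the current state and the edge just taken, and chooses its move from the state and the current vertex. One-state strategies are called *positional*.

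The payoff $f$ *has memory $k$* on a class of arenas if Eve has an $\varepsilon$-optimal $k$-state strategy for each arena of the class and each $\varepsilon>0$. It has *bounded memory* if this holds for some $k$. Adam's memory for $f$ is Eve's memory for $1-f$.

**Stopping automata.** A stopping automaton $\mathcal A$ consists of:

- a complete deterministic automaton over $C$ with a finite state set $Q$;
- for each transition $e\in Q\times C$, non-negative numbers $P^{\rm win}_e$, $P^{\rm lose}_e$ and $\lambda_e$ with sum $1$;
- a function $\Gamma$ from sets of transitions to $[0,1]$.

The transition $e$ stops the play with payoff $1$ with probability $P^{\rm win}_e$, and with payoff $0$ with probability $P^{\rm lose}_e$. If $x$ has run $e_0e_1\cdots$ and $\mathrm{Inf}$ is the set of transitions taken infinitely often, then $\mathcal A$ *computes*

$$f_{\mathcal A}(x)=\sum_{n\ge 0}\Big(\prod_{i<n}\lambda_{e_i}\Big)P^{\rm win}_{e_n}+\Big(\prod_{n\ge0}\lambda_{e_n}\Big)\,\Gamma(\mathrm{Inf}).$$

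A transition is *free* if $\lambda_e=1$. A *component* is a strongly connected component of the graph of free transitions. The automaton is:

- *persistent* if $X\subseteq Y$ implies $\Gamma(X)\ge\Gamma(Y)$;
- *weak* if, for each component $H$, the function $\Gamma$ takes a single value $\gamma_H$ on the non-empty sets of transitions of $H$;
- *simple* if it has one state and $\Gamma=0$.

The *product* of an arena with $\mathcal A$ records the state of $\mathcal A$, and adds the random stopping vertices and two sinks. Its strategies and expected payoffs are those of the original arena with payoff $f_{\mathcal A}$. For a simple automaton, the product is a simple stochastic game built as in [5], except that a colour may lead to both sinks.

A *safety automaton* $A$ is a finite deterministic automaton whose transition function may be partial. We write $[A]$ for the set of infinite words that it can read from its initial state.

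**Known results.** We use two results on games.

**Theorem 1** ([8]). *In a finite simple stochastic game, both players have positional strategies that are optimal from every vertex.*

**Theorem 2** ([11]). *There is a countable turn-based stochastic reachability game, with infinite branching, whose initial vertex has value $1$, and in which no strategy of Eve using a step counter and finite memory guarantees a positive probability.*

We also use Lévy's zero-one law and the conditional Borel–Cantelli lemma. The latter says that for events $E_n\in\mathcal F_{n+1}$ in a filtration, almost surely, infinitely many $E_n$ occur if and only if $\sum_n\mathbb P(E_n\mid\mathcal F_n)=\infty$.

## 3 From bounded memory to stopping automata

Up to Property 7, we fix a payoff $f$ that has memory $k$ on MDPs.

Constant payoffs are computed by one-state automata. If $\mathcal A$ computes $f$ and $0\le a<b\le1$, we obtain an automaton for $a+(b-a)f$ by keeping $\lambda_e$, replacing $P_e^{\rm win}$ by $bP_e^{\rm win}+aP_e^{\rm lose}$, and replacing $\Gamma$ by $a+(b-a)\Gamma$. This preserves persistence and weakness. So we assume $\inf f=0$ and $\sup f=1$.

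**Construction of the automaton.** The *residuals* of $f$ are the functions $f_u(y)=f(uy)$. Two functions are *equivalent* if one is a strictly increasing affine function of the other.

**Property 1.** *The non-constant residuals form at most $k$ equivalence classes.*

*Proof.* Suppose that $f_{u_0},\dots,f_{u_k}$ are non-constant and pairwise inequivalent. Non-constancy is witnessed by two words, and inequivalence by at most three. So there is a finite set $Y\subseteq C^\omega$ on which both properties still hold.

Write the restriction of $f_{u_i}$ to $Y$ as $a_i+b_i\xi_i$, where $b_i>0$ and $\xi_i\in\mathbb R^Y$ has sum $0$ and Euclidean norm $1$. The vectors $\xi_i$ are distinct, and each $\nu_j=(1+\xi_j)/|Y|$ is a distribution on $Y$.

Consider the following MDP. Chance outputs a uniformly chosen $u_i$ and moves to a single vertex of Eve. She chooses $j$, and then a word drawn from $\nu_j$ is played. Given $i$, her expected payoff is $a_i+b_i\langle\xi_i,\xi_j\rangle/|Y|$, whose only maximum is at $j=i$. A $k$-state strategy gives at most $k$ different answers, so it loses a fixed positive amount. This is a contradiction. ∎

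Let $Q$ be the set of these classes, with the class of $f$ as initial state. Let $f_q$ be the representative of $q$ with infimum $0$ and supremum $1$.

For $e=(q,c)$, let $a$ and $b$ be the infimum and supremum of $y\mapsto f_q(cy)$. Put $P^{\rm win}_e=a$, $P^{\rm lose}_e=1-b$ and $\lambda_e=b-a$. The target $q'$ of $e$ is the class of this function if $a<b$, and is arbitrary otherwise. This defines the *residual automaton*, and

$$f_q(cy)=P_e^{\rm win}+\lambda_e f_{q'}(y).\tag{1}$$

Iterating (1) determines $f$ on the words whose run has infinitely many non-free transitions. Every other run ends in a component.

For an infinite path $x$ of a component, starting in $q$ and labelled by $y$, put $g(x)=f_q(y)$. By (1), adding or removing a finite prefix inside the component does not change $g$. It remains to describe $g$.

**Processes over a component.** Fix a component $H$ with at least one transition, and a threshold $0<\theta<1$. Paths are now paths of $H$.

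A *process* is an MDP in which every vertex has a type, which is a state of $H$, and every edge outputs a finite path between the types of its ends. It may also contain moves to *failure*. A play *succeeds* if it never fails and its output $x$ satisfies $g(x)>\theta$.

We turn a process with initial type $q$ into an ordinary MDP. We first output a word whose residual is in the class $q$. A failure at type $r$ plays a word $y$ with $f_r(y)\le\theta$. Up to an increasing affine map, the payoff is then $g$ on the plays that do not fail, and lies in $[0,\theta]$ on the others. This gives the following principle.

> $(*)$ Suppose that some strategy fails with probability at most $\eta$, and otherwise almost surely outputs a path with $g\ge\theta'$, where $(1-\eta)\theta'>\theta$. Then some $k$-state strategy succeeds with positive probability.

We call the first strategy *honest*. In each use of $(*)$ we take $\eta$ small enough.

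**Property 2.** *Let $x$ and $y$ be infinite paths. If every prefix of $y$ occurs infinitely often in $x$, then $g(y)\ge g(x)$.*

*Proof.* Let $0<\theta<g(x)$, and let $y_{[n]}$ be the prefix of $y$ of length $n$. After removing a prefix of $x$, we can write $x=y_{[1]}p_1y_{[2]}p_2\cdots$.

Consider a process in which Eve has vertices $0,1,2,\dots$, and the edge from $n-1$ to $n$ outputs the $n$-th transition of $y$. At $n\ge1$ she may instead return. She then fails with probability $\eta2^{-n}$, and otherwise outputs $p_n$ and goes to $0$. The honest strategy outputs $x$.

A finite-state strategy has only one play that does not fail. If this play returns infinitely often, then it is ultimately periodic, so it has probability $0$. Hence the successful play given by $(*)$ has an output ending with $y$, and $g(y)>\theta$. ∎

This proof also works when the size of the memory depends on the arena and on $\varepsilon$.

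**Tolerable sets.** Let $T$ be a finite non-empty set of finite paths starting in a state $q$. We call $T$ *tolerable* if there are $\theta'>\theta$ and, for every non-empty sequence $(t_1,\dots,t_n)$ in $T$, a non-empty path $p_{t_1,\dots,t_n}$ from the end of $t_n$ to $q$, such that

$$g(t_1\,p_{t_1}\,t_2\,p_{t_1,t_2}\,t_3\cdots)\ge\theta'\qquad\text{for all }t_1,t_2,\ldots\in T.$$

In other words, Eve wins when she alternates with an opponent who plays paths from $T$.

Non-empty subsets of a tolerable set are tolerable. So is its closure under prefixes, since Eve can complete a prefix herself. An infinite set is called tolerable if all its finite non-empty subsets are. By Zorn's lemma, every tolerable set is contained in a maximal one, and maximal ones are closed under prefixes.

We take three steps. We find a tolerable path that resembles a given winning path. We show that maximal tolerable sets are regular. We then show that their limits are winning.

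**Property 3.** *Let $h$ be a morphism from non-empty words of transitions to a finite semigroup. Let $x_1,x_2,\dots$ be non-empty loops at $q$, all with image $\mu$, such that $g(x_1x_2\cdots)>\theta$. Then $\{u\}$ is tolerable for some loop $u$ at $q$ with $h(u)=\mu$.*

*Proof.* The process has stages $n=1,2,\dots$. In stage $n$, Eve builds a path from $q$, one transition at a time. The vertex records only $n$, the end of this path, and its image under $h$ once it is non-empty. After each transition she fails with probability $\eta2^{-n}/|x_n|$. When the path is a loop with image $\mu$, she may pass to the next stage.

The honest strategy outputs $x_1x_2\cdots$. So the only non-failing play of some $k$-state strategy has positive probability and succeeds.

This play leaves every stage, since staying forever has probability $0$. Hence it never repeats a pair of a vertex and a memory state. All stages have the same size, so the loops that it outputs have bounded length. One of them, $u$, occurs infinitely often, and the output shows that $\{u\}$ is tolerable. ∎

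**Tests.** Put $\delta_n=1/\log^2 n$. Then $\sum_n\delta_n/n$ converges, and $n\delta_n^m\to\infty$ for every fixed $m$.

Let $T$ be finite and tolerable. A *test* for $T$ is a sequence of finite processes $D_n$, defined for large $n$, satisfying three conditions.

1. $D_n$ has an entry of type $q$ and, for each $t\in T$, an exit $t$ whose type is the end of $t$.
2. Every strategy almost surely reaches an exit or fails.
3. Some strategy fails with probability $O(\delta_n/n)$, and takes the exit $t$ only when its output is exactly $t$.

Given a test and a large $n_0$, we build one process. It has a copy of $D_{n_0+m}$ for each sequence $(t_1,\dots,t_m)$ in $T$, where $m\ge0$. The exit $t$ of this copy outputs $p_{t_1,\dots,t_m,t}$ and leads to the entry of the copy for $(t_1,\dots,t_m,t)$.

Condition 3 gives an honest strategy whose probability of failure tends to $0$ as $n_0$ grows. By $(*)$, some $k$-state strategy $\sigma$ succeeds with positive probability.

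*Round $n$* is the visit to a copy of $D_n$. Call it *costly* if, given the history at its entry, $\sigma$ fails in this round with probability at least $1/((2k+2)n)$. A play fails at most once. So the conditional Borel–Cantelli lemma shows that the sum of $1/n$ over costly rounds is almost surely finite. Hence, on almost every play that does not fail,

$$\sum_{n\ \text{not costly}}1/n=\infty.\tag{2}$$

**Property 4.** *Let $T$ be finite and tolerable. Let $u_0,\dots,u_k$ be paths from $q$ to a common state, and let $Z_0,\dots,Z_k$ be non-empty sets of paths with $u_iZ_i\subseteq T$. Then $T\cup u_iZ_j$ is tolerable for some $j<i$.*

Intuitively, Eve must confuse two of the $k+1$ paths, and the risks that we attach to her answers decide the direction of her mistake.

*Proof.* We define a test. In $D_n$, for each $i$, chance outputs $u_i$ with probability $\delta_n^i/(2k+2)$ and moves to a single vertex of Eve. With the remaining probability, which is at least $1/2$, it outputs a uniformly chosen $t\in T$ and takes the exit $t$.

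At her vertex, Eve chooses $j\in\{0,\dots,k\}$. She fails with probability $\delta_n^{1-j}/n$, which is at most $1/2$ for large $n$. Otherwise chance outputs a uniformly chosen $z\in Z_j$ and takes the exit $u_jz$. Always answering $j=i$ fails with probability $\delta_n/(2n)$, so this is a test.

Fix a history at the entry of round $n$. The strategy $\sigma$ gives at most $k$ answers in this round, so it answers some $i$ by some $j\ne i$. If $j>i$, it fails with probability at least $\delta_n^{i+1-j}/((2k+2)n)$, and the round is costly.

So a round that is not costly has such a pair with $j<i$. We call the least such pair $(i,j)$ its *mark*. In a round with mark $(i,j)$, each path of $T\cup u_iZ_j$ is the exact output of the round with probability at least

$$\frac{\delta_n^k}{4(k+1)|T|}\ \ge\ \frac1n,$$

provided $n_0$ is large.

By (2), there are a pair $j<i$ and a number $\theta'>\theta$ for which the following event has positive probability: the play does not fail, its output has $g\ge\theta'$, and the sum of $1/n$ over the rounds marked $(i,j)$ diverges. By inner regularity, this event contains a closed set $K$ of plays of positive probability.

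Put $T'=T\cup u_iZ_j$. Call a history *alive* if the plays of $K$ that extend it have positive probability.

We claim that every alive history extends to an alive history $\rho$, ending at an entry, with the following property. For each $t\in T'$, some alive extension of $\rho$ reaches an exit of that round with output exactly $t$.

Suppose this is false for an alive history $\rho_0$. Then after $\rho_0$, each round $n$ that is marked $(i,j)$ and entered alive ends with a history that is not alive with probability at least $1/n$. By the conditional Borel–Cantelli lemma, almost every play of $K$ extending $\rho_0$ has a prefix that is not alive. But the plays of $K$ with such a prefix form a countable union of null sets. This contradiction proves the claim.

Eve now applies the claim repeatedly. She extends the current history to $\rho$. The opponent picks $t\in T'$, and she passes to the corresponding alive extension. Her path $p$ is the output between that exit and the next chosen entry, and it is non-empty.

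Every prefix of the resulting play is alive. Since $K$ is closed, the play lies in $K$, so its output has $g\ge\theta'$. Hence $T'$ is tolerable. ∎

**Property 5.** *A maximal tolerable set $L$ is the set of finite paths read by a safety automaton with at most $k|H|$ states, where $|H|$ is the number of states of $H$. The state of this automaton determines the end of the path read.*

*Proof.* For $u\in L$, let $u^{-1}L=\{z: uz\in L\}$. Take as states the pairs formed by the end of $u$ and the set $u^{-1}L$. It suffices to show that at most $k$ such pairs have a given end.

Otherwise there are $u_0,\dots,u_k\in L$ with the same end and with distinct sets $L_i=u_i^{-1}L$. Number them so that $L_j\not\subseteq L_i$ whenever $j<i$, and pick $z_{ij}\in L_j\setminus L_i$.

Since $u_iz_{ij}\notin L$ and $L$ is maximal, there is a finite $T_{ij}\subseteq L$ such that $T_{ij}\cup\{u_iz_{ij}\}$ is not tolerable.

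Let $Z_j$ consist of the empty path and the paths $z_{ij}$ with $i>j$. Let $T\subseteq L$ be the union of all the sets $T_{ij}$ and $u_jZ_j$. By Property 4, $T\cup u_iZ_j$ is tolerable for some $j<i$. This set contains $T_{ij}\cup\{u_iz_{ij}\}$, a contradiction. ∎

**Property 6.** *Let $L$ be a maximal tolerable set. If all prefixes of an infinite path $y$ lie in $L$, then $g(y)>\theta$.*

Intuitively, Eve tolerates the paths of $L$ up to any fixed length. With $k$ states she cannot count to a large length, so she has to tolerate all of them.

*Proof.* Let $N$ be the number of states of the automaton of Property 5. Put $\ell=kN$, and let $T$ be the set of paths of $L$ of length at most $\ell$.

In $D_n$, Eve has one vertex for each state of the automaton, and the entry is the initial state. At each of these vertices she has two moves.

- She may *interrupt*. She then fails with probability $\delta_n^{1-\ell}/n$, and otherwise the round ends.
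- She may *wait*. Each transition that the automaton can read is then output with probability $\delta_n$, and the play moves to the corresponding state. With the remaining probability the round ends.

When the round ends, she chooses any exit of the current type. One exists, because every state is reached by a path of length less than $N$.

The honest strategy interrupts when the output has length $\ell$, and always takes the true exit. It fails with probability at most $(|C|\delta_n)^\ell\delta_n^{1-\ell}/n=|C|^\ell\delta_n/n$. So this is a test.

Fix a history at the entry of round $n$. There are $\ell$ pairs of an automaton state and a memory state. So if $\sigma$ can interrupt in this round, it can do so after at most $\ell-1$ transitions. It then fails with probability at least $\delta_n^{\ell-1}\delta_n^{1-\ell}/n=1/n$, and the round is costly.

In a round that is not costly, $\sigma$ therefore never interrupts. The output of such a round begins with $y_{[m]}$ with probability $\delta_n^m$, which exceeds $1/n$ for large $n$.

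By (2) and the conditional Borel–Cantelli lemma, almost every non-failing play outputs every prefix of $y$ infinitely often. Some such play succeeds, and Property 2 gives $g(y)>\theta$. ∎

**The shape of $g$.** Let $\mathcal S$ be the finite set of safety automata over the transitions of $H$ whose states lie in $\{1,\dots,k|H|\}$. For $A\in\mathcal S$, let $\gamma_A$ be the infimum of $g$ over the infinite paths in $[A]$, or $0$ if there are none.

**Property 7.** *For every infinite path $x$ of $H$,*

$$g(x)=\max\{\gamma_A : A\in\mathcal S\text{ and some suffix of }x\text{ is in }[A]\},$$

*where the maximum of the empty set is $0$.*

*Proof.* Prefix-independence gives the inequality $\ge$. For the converse, let $0<\theta<g(x)$.

Let $h$ map a word of transitions to the tuple of partial maps that it induces on the automata of $\mathcal S$. Let $q$ be a state that $x$ visits infinitely often. Ramsey's theorem, applied to these visits, gives an element $\mu$ and a factorization $x=x_0x_1x_2\cdots$ in which $x_1,x_2,\dots$ are non-empty loops at $q$ and $h(x_i\cdots x_j)=\mu$ for all $1\le i\le j$.

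Take $u$ from Property 3, and a maximal tolerable set $L$ containing $u$. Let $A\in\mathcal S$ be its automaton from Property 5. Property 6 gives $\gamma_A\ge\theta$ as soon as $[A]$ is non-empty.

Now $A$ reads $u$, and $h(x_1\cdots x_j)=h(u)$. So $A$ reads $x_1\cdots x_j$ for every $j$, that is, $x_1x_2\cdots\in[A]$. Letting $\theta$ tend to $g(x)$ concludes the proof. ∎

**Positional strategies.** For the converse implication, we extend the result of [12] on co-Büchi objectives to weighted unions of them.

**Property 8.** *Let $S_1,\dots,S_m$ be sets of edges of an MDP, and let $1\ge\gamma_1\ge\dots\ge\gamma_m\ge0$. Let the payoff $F$ of a play be the largest $\gamma_i$ such that the play eventually uses only edges of $S_i$, or $0$ if there is none. Then Eve has $\varepsilon$-optimal positional strategies for all $\varepsilon>0$.*

*Proof.* Write $s_n$ for the vertex at time $n$, and $\mathrm{val}$ for the value. Let $v_i(s)$ be the supremum of the probabilities of using only edges of $S_i$ from $s$.

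Let $\sigma_i$ choose an edge $e$ that maximizes $\mathbf 1[e\in S_i]\,v_i(s')$, where $s'$ is the end of $e$. Under $\sigma_i$, the process $v_i(s_n)$, set to $0$ once an edge outside $S_i$ is used, is a martingale.

Under any strategy, $v_i(s_n)\to1$ on almost every play that eventually stays in $S_i$. Indeed, for $n\ge N$, the number $v_i(s_n)$ bounds from above the conditional probability of staying in $S_i$ from time $N$ on, and Lévy's law applies. By Fatou's lemma, there are therefore a strategy and a time $N$ with

$$\mathbb E[\max_i\gamma_iv_i(s_N)]\ge \mathrm{val}-\varepsilon.$$

Let $\sigma$ follow this strategy until time $N$, and then enter a mode $i$ that attains the maximum. In mode $i$ it plays $\sigma_i$. Whenever $v_j\ge1-\varepsilon/m$ at the current vertex for some $j<i$, it switches to the least such $j$. Call a play *safe* if, after time $N$, each edge lies in the set of the current mode.

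There are fewer than $m$ switches, and each lowers $\gamma_iv_i$ by at most $\varepsilon/m$. The martingale property thus gives $\mathbb E^\sigma[F\,\mathbf 1_{\rm safe}]\ge\mathrm{val}-2\varepsilon$.

Let $\pi$ be the positional strategy that plays $\sigma_j$ for the least $j$ with $v_j\ge1-\varepsilon/m$, and plays arbitrarily if there is none. On almost every safe play of $\sigma$ with final mode $i$, we have $v_i\to1$, while each $v_j$ with $j<i$ eventually stays below $1-\varepsilon/m$. So the play eventually follows $\pi$.

Write $\phi_\pi(s)$ for the expected payoff of $\pi$ from $s$. It follows that, for some time $N'$,

$$\mathbb E^\sigma[\phi_\pi(s_{N'})]\ge\mathrm{val}-3\varepsilon.$$

Let $B$ be the finite set of vertices reachable within $N'$ steps. Among the finitely many positional strategies $\pi'$ that agree with $\pi$ outside $B$ and satisfy $\phi_{\pi'}\ge\phi_\pi$, take one that maximizes $\sum_{s\in B}\phi_{\pi'}(s)$.

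Suppose that a vertex $s\in B$ of Eve has a successor $s'$ with $\phi_{\pi'}(s')>\phi_{\pi'}(s)$. Write $\phi_{\pi'}(s')=b+a\,\phi_{\pi'}(s)$, where $a$ is the probability of visiting $s$ from $s'$ and $b$ is the contribution of the other plays. Then $b>(1-a)\phi_{\pi'}(s)\ge0$, so $a<1$. Redirecting $s$ to $s'$ raises the payoff at $s$ to $b/(1-a)$, and lowers it nowhere. This contradicts the choice of $\pi'$.

Hence $\phi_{\pi'}(s_n)$ is a supermartingale under $\sigma$ up to time $N'$, and $\phi_{\pi'}(s_0)\ge\mathrm{val}-3\varepsilon$. ∎

**Theorem 3.** *A payoff has bounded memory on MDPs if and only if it is computed by a persistent stopping automaton. It has memory $1$ if and only if this automaton can be chosen with one state. An objective has bounded memory on MDPs if and only if it is recognized by a deterministic co-Büchi automaton.*

*Proof.* Suppose that $f$ has memory $k$. For each component and each $A\in\mathcal S$, consider the runs of the residual automaton that have a suffix in $[A]$. They are recognized by a nondeterministic co-Büchi automaton, hence by a deterministic one $A'$ [15].

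Take the product of the residual automaton with all the automata $A'$. Let $\Gamma(X)$ be the largest $\gamma_A$ such that $X$ contains no rejecting transition of $A'$, or $0$ if there is none. The result is persistent, and it computes $f$ by (1) and Property 7.

If $k=1$, the residual automaton has one state, and each $A\in\mathcal S$ is a set of free colours. No product is needed: take $\Gamma(X)=\max\{\gamma_A:X\subseteq A\}$.

Conversely, consider the product of an MDP with a persistent automaton. For each set $X$ of transitions, let $S_X$ consist of all edges except the loops of the sinks and the edges carrying a transition outside $X$. Give $S_X$ the weight $\Gamma(X)$, and give the loop of the winning sink the weight $1$. By persistence, the payoff of the product is the function $F$ of Property 8. A positional strategy in the product is a $|Q|$-state strategy in the MDP.

For an objective, all stopping probabilities and all numbers $\gamma_A$ above are $0$ or $1$. After adding two sinks, the objective is a finite union of co-Büchi languages, and so it is recognized by a deterministic co-Büchi automaton. Conversely, such an automaton is a persistent stopping automaton whose transitions are all free. ∎

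In particular, for each $k$, only finitely many objectives over $C$ have memory $k$ on MDPs. For prefix-independent objectives, the proof gives the exact number of states.

**Theorem 4.** *A prefix-independent objective $W$ has memory $k$ on MDPs if and only if $W=\bigcup_{i=1}^m C^*[A_i]$ for some $m\ge0$ and some safety automata $A_i$ with at most $k$ states each.*

*Proof.* The trivial objectives are clear. Otherwise the residual automaton has one state and only free transitions, and Property 7 gives the stated form.

Conversely, assume that all states of each $A_i$ are reachable and lie in $\{1,\dots,k\}$. Extend a given MDP with a register holding a number in $\{1,\dots,k\}$. After each edge, Eve rewrites the register at a new vertex, which records this edge and the old content.

Let $S_i$ exclude exactly the rewritings that do not follow $A_i$, where an uncoloured edge must keep the current state of $A_i$. Give each $S_i$ weight $1$. By prefix-independence, a play that eventually stays in $S_i$ satisfies $W$.

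Eve loses no value in the extension. Among the runs of the automata $A_i$ started at all past positions, she stores the state of the oldest one that has not blocked, breaking ties by $i$. On a play satisfying $W$, this run changes only finitely often.

Property 8 gives $\varepsilon$-optimal positional strategies in the extension. These are $k$-state strategies in the original MDP. ∎

## 4 Two players and simple stochastic games

We first discuss related work. Kozachinskiy [13] proved that continuous payoffs that are positional on finite MDPs are multi-discounted. Property 1 and equation (1) are a version of this for bounded memory, which uses infinite arenas in place of continuity. Chatterjee, Doyen and Singh [4] classified the positional payoffs within a family of weighted averages. On finite stochastic arenas, positional and arena-independent finite-memory strategies lift from one player to two [9, 1].

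On deterministic arenas, the memory of one player is governed by antichains in ordered structures that may be infinite [6, 3]. Property 4 lets us prescribe the direction of Eve's mistake, and this is why Property 5 bounds the number of states and not only the size of antichains.

The process in Property 2 adapts the usual ladder example for Büchi objectives [12]. Chains of gadgets whose risks are summable with memory and divergent without it appear in [10, 14].

We now add Adam. The first subsection treats bounded memory, and the second treats positional strategies.

### 4.1 Weak automata

A *terminal game* is played on an arena in which some vertices end the play with a payoff in $[0,1]$, and infinite plays pay $0$. The following facts are known; the last one is due to [11].

**Property 9.** *Let $w$ be the value function of a terminal game. Adam has an optimal positional strategy, under which $w(s_n)$ is a supermartingale. For each $\eta>0$, Eve has an $\eta$-optimal positional strategy from any given vertex. She also has a two-state strategy that is $\eta$-optimal from all vertices, with an initial memory state that depends on the vertex.*

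*Proof.* For a finite set $B$ of non-terminal vertices, let $w_B$ be the value when the other non-terminal vertices end the play with payoff $0$. Theorem 1 applies to this game, since a terminal payoff can be simulated by a coin.

By finite branching, $\sup_Bw_B$ satisfies the one-step optimality equations. Adam makes it a supermartingale by always choosing a successor that minimizes it. Hence $w=\sup_Bw_B$, which proves the first two claims.

For the third, choose finite sets $\emptyset=B_0\subseteq B_1\subseteq\cdots$ that cover the non-terminal vertices and satisfy $w_{B_{j+1}}\ge w-\eta2^{-j}$ on $B_j$. Eve keeps the least $j$ such that the play has visited $B_j$, and plays optimally for $w_{B_{j+1}}$. If the play leaves $B_{j+1}$ without ending, she continues arbitrarily.

Until then, the current vertex lies in $B_{j+1}\setminus B_{j-1}$, so it suffices to store the parity of $j$. The index only decreases, and adopting the index $j$ loses at most $\eta2^{-j}$. ∎

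**Property 10.** *A payoff computed by a weak stopping automaton has memory $3|Q|$ on all arenas.*

*Proof.* We work in the product, and let $v$ be its value function. Its payoff is prefix-independent, so $v$ satisfies the one-step optimality equations.

A *change* is a step whose transition is not free or leaves the current component. We include its stopping coin in the step. Among any $|Q|$ consecutive changes, one is not free. So the expected number of changes is at most a constant $K$ that depends only on the automaton.

Fix $0<\varepsilon<1$ and a component, with constant $\gamma$. Consider the game that ends at the next change with payoff $v$, and pays $\gamma$ if there is no change. It suffices to find a three-state strategy that guarantees $v-3\varepsilon$ in this game from every vertex. Restarting it after each change then loses at most $3\varepsilon(K+1)$.

Let $U$ be the set of vertices over this component with $v>\gamma+\varepsilon$. Let $R$ be the terminal game on $U$ that ends, with payoff $v$, at a change or on leaving $U$. Let $w$ be its value function.

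We claim that $w\ge v$ on $U$. Put $d=\sup_U(v-w)$. Against any strategy of Eve in the product, let Adam follow his strategy from Property 9 until $R$ ends. Afterwards he holds her payoff to at most $v$, up to an arbitrarily small error. If $R$ does not end, the payoff is

$$\gamma<v(s_n)-\varepsilon\le w(s_n)+d-\varepsilon\qquad\text{for all }n.$$

Since $w(s_n)$ is a bounded supermartingale, we obtain $v\le w+\max(0,d-\varepsilon)$ on $U$. Hence $d\le0$, as claimed.

Eve alternates between two kinds of phases. In a *passive* phase she chooses successors that maximize $v$, so $v(s_n)$ is a submartingale. When $v>\gamma+2\varepsilon$, she starts an *active* phase: she follows the two-state strategy for $R$, with $\eta=\varepsilon^2/2$, until $R$ ends.

In $R$, an active phase has expected payoff at least $\gamma+2\varepsilon-\varepsilon^2/2$. It pays at most $\gamma+\varepsilon$ unless it ends with a change. So it ends with a change with probability at least $\varepsilon/2$.

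The expected number of active phases is therefore at most $2/\varepsilon$, and together they lose at most $\varepsilon$. A passive phase that never ends has $v\le\gamma+2\varepsilon$ throughout and pays $\gamma$. It occurs at most once and loses at most $2\varepsilon$. ∎

**Property 11.** *Suppose that the residual automaton of $f$ is finite, and that Eve has finite-state $\varepsilon$-optimal strategies on all arenas for all $\varepsilon>0$. Then $g$ is constant on each component.*

*Proof.* Call an infinite path of a component $H$ *rich* if every finite path of $H$ occurs in it infinitely often. By Property 2, all rich paths have the same value $\gamma$, which is the minimum of $g$ on $H$. Suppose that $g(x)>\gamma$ for a path $x$ starting in $q$.

We turn the game of Theorem 2 into an arena, as follows.

- We begin with a word whose residual is in the class $q$.
- We record the number of moves in the vertices. Before move $n$, we output a loop at $q$ that contains all paths of length $n$.
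- At the target we play the label of $x$.
- We replace each vertex with infinitely many successors by a ladder, whose $i$-th rung has an exit to the $i$-th successor. Adam's ladders spell $x$, and the others spell a rich path from $q$. Each exit outputs a path back to $q$. Random ladders use the conditional probabilities of the successors.

A play has payoff $g(x)$ if it reaches the target or stays on a ladder of Adam. All other plays are rich and have payoff $\gamma$. So the value is $g(x)$.

A finite-state strategy induces a strategy with a step counter and finite memory in the original game. Where it would stay on a ladder forever, we let it choose any successor. By Theorem 2, Adam can leave all his ladders and still make the probability of the target arbitrarily small. So the strategy guarantees only $\gamma$, a contradiction. ∎

**Theorem 5.** *For a payoff $f$, the following are equivalent.*

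1. *Eve has bounded memory on all arenas.*
2. *Adam has bounded memory on all arenas.*
3. *Both $f$ and $1-f$ have bounded memory on MDPs.*
4. *$f$ is computed by a weak stopping automaton.*

*An objective satisfies these conditions if and only if it is recognized by a deterministic weak automaton.*

*Proof.* Condition 4 holds for $f$ if and only if it holds for $1-f$. By Property 10 it implies the other three.

Condition 1 implies condition 4 by Property 1, Property 11 and equation (1). By symmetry, so does condition 2.

Under condition 3, apply Property 2 to $f$ and to $1-f$. Rich paths then both minimize and maximize $g$ on each component, so condition 4 holds.

For an objective, the stopping probabilities and the constants $\gamma_H$ of the residual automaton are $0$ or $1$. Adding two sinks gives a deterministic weak automaton. The converse is immediate. ∎

The residual automaton of a non-constant prefix-independent payoff has one state, with no assumption on memory. So Property 11 also shows that no such payoff admits finite-state $\varepsilon$-optimal strategies on all arenas, even if the number of states may depend on the arena and on $\varepsilon$.

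### 4.2 Positional payoffs

By Properties 1 and 11, a normalized payoff with memory $1$ on all arenas is computed by a one-state automaton with a constant $\Gamma=\gamma$. One more restriction applies.

**Property 12.** *Let $f$ have memory $1$ on all arenas, with $\inf f=0$ and $\sup f=1$. If some colour $c$ is free, then $\gamma\in\{0,1\}$.*

The proof uses a version of the Big Match on the integers [16, 11].

*Proof.* Suppose that $0<\gamma<1$. There are words with payoffs above and below $\gamma$. By lotteries between them, we can end a play with any expected payoff in some interval centred at $\gamma$. We colour all other edges with $c$. After an affine rescaling, plays that do not end pay $0$, and all terminal payoffs in $[-1,1]$ are available.

Consider a game on heights $i\ge0$, where height $0$ ends the play with payoff $1$. At height $i\ge1$, Eve climbs a ladder, and by leaving it at rung $j$ she selects $p=2^{-j}$. Adam then has two moves.

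- *Up* ends the play with payoff $1$ with probability $p$, and otherwise leads to height $i+1$.
- *Down* ends the play with payoff $0$ with probability $p$, and otherwise leads to height $i-1$.

Suppose that Eve starts at height $n$ and always selects the same $p$. The play ends almost surely. The numbers $N_\uparrow$ and $N_\downarrow$ of Adam's moves satisfy $N_\downarrow\le N_\uparrow+n$. Hence

$$\mathbb P(\text{payoff }0)=p\,\mathbb E[N_\downarrow]\le p\,\mathbb E[N_\uparrow]+pn\le\mathbb P(\text{payoff }1)+pn.$$

So every height has value at least $1/2$.

Now fix a positional strategy. If it stays on the ladder at some height, it obtains $0$ from there. Otherwise it selects some $p_i$ at each height $i$. If $\sum_ip_i<\infty$, Adam always goes up, and the payoff from height $n$ is at most $\sum_{i\ge n}p_i$. If $\sum_ip_i=\infty$, he always goes down, and the payoff is $\prod_{i\le n}(1-p_i)$. In all cases, the infimum over $n$ of the guarantee from height $n$ is $0$.

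Finally, let the play start on a ladder of Adam. If he leaves it at rung $n$, a fair coin either ends the play with payoff $-1/2$ or leads to height $n$. The value is at least $0$, while positional strategies guarantee at most $-1/4$. This is a contradiction. ∎

**Theorem 6.** *A payoff $f$ has memory $1$ on all arenas if and only if $f=a+b\,f_{\mathcal A}$ for a simple stopping automaton $\mathcal A$ and real numbers $a$ and $b$. In particular, this holds for Eve if and only if it holds for Adam.*

*Proof.* Constant payoffs are the case $b=0$. Otherwise normalize $f$ and apply Property 12. If $\gamma=0$, or if no colour is free, then $f$ is computed by a simple automaton. If $\gamma=1$, then $1-f$ is.

Conversely, the product of an arena with a simple automaton is a terminal game, and its positional strategies are positional in the arena. Eve is the maximizer of this game if $b>0$, and the minimizer if $b<0$. Property 9 covers both cases. ∎

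For an objective the stopping probabilities are $0$ or $1$. So Theorem 6 leaves exactly the objectives "a colour of $X$ is seen before any colour of $Y$", for disjoint $X,Y\subseteq C$, and their complements.

Theorem 5 shows that bounded memory for both players lifts from MDPs to games. Positionality does not lift, in contrast with finite arenas [9]. Take one state, a winning colour, a losing colour and a free colour, with $\gamma=1/2$. By Theorem 3 this payoff is positional for both players on MDPs, and by Property 12 it is positional for neither on games.

Our proofs do not cover randomized strategies. For MDPs, they also do not cover finite memory whose size grows with the arena or with $1/\varepsilon$. We leave these two cases open.
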